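# Sharp Tolerance to Actor Error for Monotone Policy Iteration Near a Smooth Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy iteration with an approximate actor is known to end within a factor $\eta/(1-\gamma(\eta-1))$ of the optimal value function if $\eta-1<1/\gamma$. Here $\eta$ bounds the cost factor lost by the actor in one iteration, and $\gamma$ is the effective horizon. We show that this result is exact for Lipschitz systems, but that smoothness at the equilibrium makes the dependence on the horizon logarithmic. Suppose that the dynamics and actors are differentiable at the equilibrium, the state cost has a positive definite quadratic part, and the value functions do not increase. Then errors $\eta-1$ up to order $1/\ln^2\gamma$ are tolerated, with relative loss $O(\eta-1)$. The bound holds near the equilibrium for nonlinear systems, and everywhere for linear-quadratic problems with linear actors. If $\gamma\to\infty$ and $\sqrt{\eta-1}\,\ln\gamma/\pi\to\tau>0$, the worst-case loss in this class is asymptotic to $(\eta-1)\sec^2\tau$ for $\tau<\pi/2$ and diverges for $\tau>\pi/2$. Without monotonicity, errors of order $1/n^2$ are tolerated in state dimension $n$ for every horizon, and this order is sharp. We also give a global bound for general nonlinear systems in terms of an additional incremental gain.**

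## I. Introduction

Approximate dynamic programming (ADP) replaces the value function and the policy of an optimal control problem by parametric approximations. In policy iteration [2], the actor then commits an error in every improvement step. Classical estimates amplify such errors by powers of the effective horizon [3], so they say little about slow or finely sampled systems.

Guo, Si, Liu, and Mei [1] studied this question for undiscounted nonlinear systems with a Volterra series actor. They assume that the actor costs at most $\eta$ times as much as the exactly improved policy, and that the optimal cost-to-go after any step is at most $\gamma$ times the cost of that step. Their main estimate [1, Theorems 2 and 3] is

$$\eta-1<\frac1\gamma\quad\Longrightarrow\quad \limsup_{i\to\infty}V^{(i)}\le\frac{\eta}{1-\gamma(\eta-1)}\,V^*. \tag{1}$$

The argument follows Liu and Wei [4] and goes back to relaxed dynamic programming [5]. The study was continued in [6]. Related nonlinear results concern approximate value iteration [7] and the stability and near-optimality of exact policy iteration [8]. For rollout in shortest path problems, a factor proportional to the horizon is unavoidable [9].

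For linear-quadratic (LQ) problems, policy iteration is Hewer's algorithm [10]. Its local robustness to evaluation and model errors is established in [11], [12], and explicit tolerances are given in [13], [14]. Those tolerances concern the critic rather than the actor, and they shrink polynomially with the conditioning of the problem. We know of no earlier tolerance for the error model of [1] that is logarithmic in $\gamma$.

This paper keeps the algorithm and error model of [1]. Our main result concerns problems that are smooth at the equilibrium, and runs whose value functions do not increase. The latter property follows from the improvement step as formulated in [1]. For $\gamma\ge1$ and $\ell=1+\pi^{-1}\ln\gamma$, we improve the limiting relative loss near the equilibrium

$$\text{from}\quad\frac{(1+\gamma)(\eta-1)}{1-\gamma(\eta-1)}\quad\text{to}\quad\frac{2(\eta-1)}{1-(1+\ell^2)(\eta-1)},$$

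each bound being valid when its denominator is positive. For LQ problems with linear actors, the new bound is global. A refinement with matching examples shows that the critical error in this class is asymptotically $\pi^4/(4\ln^2\gamma)$.

We also prove bounds that do not need monotonicity, and a global nonlinear bound that contains (1) for monotone runs. Some hypothesis beyond those of [1] is necessary, because we show that (1) is exact for Lipschitz systems.

The main idea is that the gain from one policy improvement bounds the Hankel norm of a certain dissipative system, while the distance to optimality is governed by its $H_\infty$ norm. The tools used to compare these norms are classical. They are the Rademacher–Menshov dyadic decomposition, Landau's square-root factorization, the Hankel singular value bound of Boyd and Doyle [15], Willems' required supply [16], the easy half of Nehari's theorem [17], and Pick kernels. The forms that we need are proved below.

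Section II states the control problem, and Section III describes the algorithm. Section IV proves the upper bounds. Section V constructs the matching examples, and Section VI concludes.

## II. Problem Formulation

The system and the stage cost are

$$x_{k+1}=F(x_k,u_k),\qquad U(x,u)=Q(x)+u^TRu, \tag{2}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $F(0,0)=0$, and both the function $Q$ and the matrix $R$ are positive definite. The value function of a policy is the sum of $U$ along its trajectories. The optimal value function satisfies

$$V^*(x)=\min_u\{U(x,u)+V^*(F(x,u))\}. \tag{3}$$

As in [1], minima over controls are assumed to be attained. Inequalities between functions are pointwise, and those between symmetric matrices are in the semidefinite order. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell^2$ norm of a sequence or the operator norm of a matrix.

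## III. Policy Iteration With an Approximate Actor

### A. The algorithm

As in the convergence analysis of [1], actors are functions of the current state and are evaluated exactly. A truncated Volterra actor is then a polynomial without constant term. Its order plays no role below.

Let $u^{(i)}$ be the $i$th actor, with finite value function $V^{(i)}$. The exactly improved policy is

$$v^{(i+1)}(x)\in\arg\min_u\{U(x,u)+V^{(i)}(F(x,u))\}, \tag{4}$$

and its value function is denoted by $\Lambda^{(i+1)}$. The next actor $u^{(i+1)}$ approximates $v^{(i+1)}$.

*Remark 1.* In [1, eq. (14)], $u^{(i+1)}$ minimizes the expression in (4) over a class containing $u^{(i)}$. Hence

$$U(x,u^{(i+1)}(x))+V^{(i)}(F(x,u^{(i+1)}(x)))\le V^{(i)}(x).$$

Summing along a trajectory gives $V^{(i+1)}\le V^{(i)}$. Training on samples may violate this inequality, so we list it as a separate assumption.

### B. Residual of policy improvement

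Fix $i$, and abbreviate $V=V^{(i)}$, $v=v^{(i+1)}$, $\Lambda=\Lambda^{(i+1)}$, and $\phi(x)=F(x,v(x))$. Define the nonnegative functions

$$S(x)=V(x)-U(x,v(x))-V(\phi(x)),$$

$$a(x,u)=U(x,u)+V(F(x,u))-U(x,v(x))-V(\phi(x)).$$

They satisfy

$$U(x,u)+V(F(x,u))+S(x)=V(x)+a(x,u). \tag{5}$$

Let $Y(x)$ be the sequence $\big(S(\phi^k(x))^{1/2}\big)_{k\ge0}$. Summing (5) along the trajectory of $v$ gives

$$\|Y(x)\|^2\le V(x)-\Lambda(x). \tag{6}$$

Along an optimal trajectory, the error $E=V-V^*$ obeys

$$E(x_k)-E(x_{k+1})=S(x_k)-a(x_k,u_k). \tag{7}$$

We will also use the elementary identity

$$\max_{t\ge0}\{(s+ht)^2-t^2\}=\frac{s^2}{1-h^2},\qquad s\ge0,\quad 0\le h<1. \tag{8}$$

## IV. Convergence Analysis

Each result below names the assumptions that it uses. The first assumption consists of conditions (25)–(27) of [1].

**Assumption 1.** There are finite constants $\gamma>0$, $\rho\ge1$, and $\eta\ge1$ such that, for all $x,u$ and all $i\ge1$,

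$$V^*(F(x,u))\le\gamma U(x,u),\qquad V^{(0)}\le\rho V^*,\qquad \Lambda^{(i)}\le V^{(i)}\le\eta\Lambda^{(i)}.$$

**Assumption 2.** $V^{(i+1)}\le V^{(i)}$ for all $i$.

**Assumption 3.** $F$ and each actor are differentiable at the origin, $u^{(i)}(0)=0$, and $Q(x)=x^TQ_0x+o(|x|^2)$ with $Q_0>0$.

Throughout, we put

$$q=\frac{\gamma}{1+\gamma},\qquad \epsilon=\eta-1,\qquad \delta=1-\frac1\eta,\qquad \ell=1+\frac{\ln\gamma}{\pi}.$$

Assumption 1 and (3) imply

$$Q\le V^*\le(1+\gamma)Q,\qquad V^*(x_k)\le q^kV^*(x_0), \tag{9}$$

the latter along optimal trajectories. By (6), $\Lambda^{(i+1)}\le V^{(i)}\le\eta^i\rho V^*$. Thus $V$ is bounded by a multiple of $Q$. Since $\sum_kQ(\phi^k(x))$ is finite, $V(\phi^k(x))\to0$, and (6) is an equality.

### A. General nonlinear systems

**Definition 1.** The incremental gain $\sigma_i\in[0,\infty]$ is the least constant such that every finite trajectory of (2) satisfies

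$$\|Y(x_N)-Y(\phi^N(x_0))\|^2\le\sigma_i\sum_{k<N}a(x_k,u_k). \tag{10}$$

This is an incremental form of the actor error condition. Indeed, if $x_0=0$, then (5) gives $V(x_N)\le\sum_{k<N}a(x_k,u_k)$. So $V\le\eta\Lambda$ implies (10), with constant $\delta$, for trajectories that start at the origin.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $\sigma=\liminf_i\sigma_i$. Let $J\ge0$ be an integer with $\sigma J^2<1$, where $\sigma J^2=0$ if $J=0$. Define $\bar\gamma$ by

$$1+\bar\gamma=\frac1{(1-q^{2^J})(1-\sigma J^2)}.$$

If $\bar\gamma\epsilon<1$, then on all of $\mathbb R^n$,

$$\lim_{i\to\infty}V^{(i)}\le\frac{\eta}{1-\bar\gamma(\eta-1)}V^*. \tag{11}$$

*Proof.* Fix an optimal trajectory, and put $N=2^J$ and $t^2=\sum_{k<N}a(x_k,u_k)$. For $0\le j\le J$ and $0\le k<N$, let

$$k_j=2^j\lfloor k/2^j\rfloor,\qquad y^j_k=S\big(\phi^{k-k_j}(x_{k_j})\big)^{1/2}.$$

For $j<J$, split $[0,N)$ into blocks $[p,p+2^{j+1})$. The difference $y^j-y^{j+1}$ vanishes on the first half of each block. On the second half it is an initial segment of $Y(x_{p+2^j})-Y(\phi^{2^j}(x_p))$. Hence $\|y^j-y^{j+1}\|^2\le\sigma_it^2$.

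Since $y^J$ is an initial segment of $Y(x_0)$, we get $\|y^0\|\le\|Y(x_0)\|+J\sqrt{\sigma_i}\,t$. If $\sigma_iJ^2<1$, then (6)–(8) give

$$E(x_0)-E(x_N)=\|y^0\|^2-t^2\le\frac{V^{(i)}(x_0)-V^{(i+1)}(x_0)/\eta}{1-\sigma_iJ^2}.$$

By Assumption 2, $V^{(i)}$ has a pointwise limit $V^{(\infty)}$, and $e=\sup_{x\ne0}V^{(\infty)}(x)/V^*(x)-1$ is finite. Pass to a subsequence with $\sigma_i\to\sigma$ and use (9). This yields

$$e\le q^Ne+\frac{\delta(1+e)}{1-\sigma J^2}.$$

Thus $e/(1+e)\le\delta(1+\bar\gamma)$, which rearranges to (11). □

*Remark 2.* The choice $J=0$ gives $\bar\gamma=\gamma$, which is (1). The choice $J=\lceil\log_2(1+\gamma)\rceil$ gives $\bar\gamma\le3$ whenever $\sigma J^2\le1/2$. The remaining results need no hypothesis on $\sigma$.

### B. Systems that are smooth at the equilibrium

**Definition 2.** The cost ratio at the equilibrium is

$$\rho_i=\limsup_{x\to0}\frac{V^{(i)}(x)}{V^*(x)}.$$

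Under Assumption 2, $\rho_i$ decreases to a limit $\rho_\infty$. For each $c>\rho_\infty$ there is then a fixed neighborhood of the origin on which $V^{(i)}\le cV^*$ for all large $i$. For an LQ problem with linear actors, $V^{(i)}\le\rho_iV^*$ on all of $\mathbb R^n$.

**Lemma 1.** Let Assumptions 1 and 3 hold, and let $(A,B)$ be the linearization of $F$. Up to $o(|x|^2)$, the functions $V^{(i)}$, $\Lambda^{(i)}$, and $V^*$ equal their counterparts $x^TP_ix$, $x^TL_ix$, and $x^TP^*x$ for the LQ problem $(A,B,Q_0,R)$ with the linearized actors.

*Proof.* Consider a policy $Kx+o(|x|)$ whose value function satisfies $W\le cQ$. Then $W$ contracts by the factor $1-1/c$ in each step, so the cost incurred after $N$ steps is at most $c(1-1/c)^NQ(x)$. The first $N$ stage costs agree with those of $K$ in the LQ problem up to $o(|x|^2)$. Let $x\to0$ and then $N\to\infty$. It follows that $K$ has a finite LQ value, which is the quadratic part of $W$. This applies to $u^{(i)}$, and it shows that $(A,B)$ is stabilizable.

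Comparison with $u=0$ in (4) gives $v^{(i+1)}(x)=O(|x|)$. For controls of this size, the objective in (4) is within $o(|x|^2)$ of the LQ objective, which is strongly convex in $u$. Hence $v^{(i+1)}$ is the LQ improved policy up to $o(|x|)$, and the first paragraph applies to it.

By (9), the first $N$ controls and states of an optimal trajectory are $O(|x|)$. So $V^*(x)$ is at least the $N$-step LQ optimum minus $o(|x|^2)$, and these optima converge to $x^TP^*x$. Conversely, applying the optimal LQ gain for $N$ steps gives

$$V^*(x)\le x^TP^*x+(1+\gamma)Q(x_N)+o(|x|^2).$$

Again let $x\to0$ and then $N\to\infty$. □

By scaling, the LQ problem inherits Assumption 1, and Assumption 2 when it holds. It has the same ratios $\rho_i$. We therefore work with the LQ problem for the rest of this section.

Fix $i$ and choose coordinates with $V(x)=|x|^2$. Write $S(x)=|Cx|^2$, and put $w=(R+B^TB)^{1/2}(u-v(x))$, so that $a(x,u)=|w|^2$. The dynamics take the form $x_{k+1}=\bar Ax_k+\bar Bw_k$ with $\bar A$ Schur stable. Equations (5) and (6) give

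$$|\bar Ax+\bar Bw|^2+|Cx|^2\le|x|^2+|w|^2, \tag{12}$$

$$X:=I-L_{i+1}=\sum_{k\ge0}(\bar A^k)^TC^TC\bar A^k. \tag{13}$$

Set $\delta_i=\|X\|<1$, $e_i=\rho_i-1$, and

$$H(z)=zC(I-z\bar A)^{-1}\bar B,\qquad h(r)=\max_{|z|=r}\|H(z)\|.$$

**Lemma 2.** Let $0\le r\le1$ and $h(r)<1$, and put $\beta=\frac{(1-r^2)\gamma}{1+(1-r^2)\gamma}$. Then

$$E(x)\le\frac{x^TXx}{1-h(r)^2}+\beta e_iV^*(x), \tag{14}$$

$$1-\frac1{\rho_i}\le\delta_i\,\frac{1+(1-r^2)\gamma}{1-h(r)^2}. \tag{15}$$

*Proof.* On the optimal trajectory from $x$, put $y_k=Cx_k$. Multiplying (7) by $r^{2k}$ and summing gives

$$E(x)=(1-r^2)\sum_kr^{2k}E(x_{k+1})+\sum_kr^{2k}(|y_k|^2-|w_k|^2).$$

By (9), the first term is at most $\beta e_iV^*(x)$. The generating functions $\hat y(z)=\sum y_kz^k$ and $\hat w(z)=\sum w_kz^k$ satisfy $\hat y=C(I-z\bar A)^{-1}x+H\hat w$. Parseval's identity on $|z|=r$ and (13) give

$$\Big(\sum r^{2k}|y_k|^2\Big)^{1/2}\le(x^TXx)^{1/2}+h(r)\Big(\sum r^{2k}|w_k|^2\Big)^{1/2}.$$

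Now (8) proves (14). Evaluating (14) at a nonzero state with $V=\rho_iV^*$ proves (15). □

To estimate $h(r)$, define for $0\le r<1$ and integers $J\ge1$

$$d(r)=\ln\frac{1+r}{1-r},\qquad \theta(\epsilon,r,J)=2J\arcsin\left[\frac{\sqrt\epsilon}{2}\Big(1+\frac{d(r)}{\pi J}\Big)\right],$$

with $\theta=\infty$ if the bracket exceeds $1$.

**Lemma 3.** For $0\le r<1$, the following estimates hold.

(a) $h(r)\le\sqrt{\delta_i}\,\big(1+\frac1\pi\ln\frac1{1-r^2}\big)$.

(b) If $\theta=\theta\big(\frac{\delta_i}{1-\delta_i},r,J\big)<\pi/2$, then $h(r)\le\sin\theta$.

(c) $h(1)^2\le4n\operatorname{tr}X$.

*Proof.* By (12), $T=\begin{bmatrix}\bar A&\bar B\\C&0\end{bmatrix}$ is a contraction. Appending the columns of $(I-TT^T)^{1/2}$ gives a matrix $T_1=\begin{bmatrix}\bar A&B_1\\C&D_1\end{bmatrix}$ with orthonormal rows. Let

$$\Omega(z)=D_1+zC(I-z\bar A)^{-1}B_1.$$

Its first $m$ columns form $H(z)$. From $\bar A\bar A^T+B_1B_1^T=I$ we obtain

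$$\sum_k\bar A^kB_1B_1^T(\bar A^k)^T=I. \tag{16}$$

Let $f$ be analytic near the closed unit disk, and let $\|f\|$ be the $\ell^2$ norm of its Taylor coefficients. The Cauchy–Schwarz inequality, (13), and (16) give $\|Cf(\bar A)\|\le\sqrt{\delta_i}\|f\|$ and $\|f(\bar A)B_1\|\le\|f\|$.

(a) Let $0\le r_1\le r_2<1$ and $|\zeta|=1$. With $f(z)=[(1-r_1\zeta z)(1-r_2\zeta z)]^{-1/2}$, we have

$$\Omega(r_2\zeta)-\Omega(r_1\zeta)=(r_2-r_1)\zeta\,Cf(\bar A)f(\bar A)B_1.$$

Put $t=(r_2-r_1)/(1-r_1r_2)$. In the circle integral for $\|f\|^2$, rotate to $\zeta=1$ and take $(z-r_1)/(1-r_1z)$ as the new variable. This gives

$$(r_2-r_1)\|f\|^2=\frac t{2\pi}\int_{|z|=1}\frac{|dz|}{|1-tz|}=t\sum_{k\ge0}\binom{2k}{k}^2\frac{t^{2k}}{16^k}.$$

Since $\binom{2k}k^216^{-k}\le1/(\pi k)$ for $k\ge1$,

$$\|\Omega(r_2\zeta)-\Omega(r_1\zeta)\|\le\sqrt{\delta_i}\Big(1+\frac1\pi\ln\frac1{1-t^2}\Big). \tag{17}$$

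Taking $r_1=0$ proves (a), because $H(0)=0$.

(b) Let $\xi$ be a complex unit row vector, and put $p(z)=\xi C(I-z\bar A)^{-1}$ and $\omega(z)=\xi\Omega(z)$. Then $[zp,\ \xi]\,T_1=[p,\ \omega]$, so $|\omega|^2=1-(1-|z|^2)|p|^2$. The bound on $\|Cf(\bar A)\|$ gives $(1-|z|^2)|p|^2\le\delta_i$. Hence

$$1-\delta_i\le|\omega(z)|^2\le1\qquad(|z|<1).$$

Divide $[0,r]$ into $J$ intervals with equal increments of $d$. For each interval,

$$\ln\frac1{1-t^2}\le d(t)=d(r_2)-d(r_1)=\frac{d(r)}J.$$

Measure angles with the real part of the inner product. Two vectors of length at least $\sqrt{1-\delta_i}$ at angle $\psi$ are at distance at least $2\sqrt{1-\delta_i}\sin(\psi/2)$. By (17) and the triangle inequality for angles, the angle between $\omega(0)$ and $\omega(r\zeta)$ is at most $\theta$. The first $m$ entries of $\omega(0)$ vanish. Therefore $|\xi H(r\zeta)|\le\sin\theta$.

(c) Let $\psi_j$ be orthonormal eigenvectors of $X$, with eigenvalues $\mu_j$. Write each power of $\bar A$ as $\bar A^k\big(\sum_j\psi_j\psi_j^T\big)\bar A^{k'}$ with $k'\in\{k,k+1\}$. The Cauchy–Schwarz inequality in $k$, with (13) and (16), gives

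$$h(1)\le\sum_k\|C\bar A^k\bar B\|\le2\sum_j\sqrt{\mu_j}\le2\sqrt{n\operatorname{tr}X}.\qquad\square$$

These estimates yield the main bound.

**Theorem 2.** Let Assumptions 1–3 hold.

(a) If $\gamma\ge1$ and $\eta-1<1/(1+\ell^2)$, then

$$\rho_\infty\le1+\frac{2(\eta-1)}{1-(1+\ell^2)(\eta-1)}. \tag{18}$$

(b) Let $\theta=\theta(\epsilon,r,J)<\pi/2$, and put $1+\bar\gamma=(1+(1-r^2)\gamma)\sec^2\theta$. If $\bar\gamma\epsilon<1$, then

$$\rho_\infty\le\frac{\eta}{1-\bar\gamma(\eta-1)}. \tag{19}$$

*Proof.* In fixed coordinates, $P_i$ decreases to a positive definite limit, and $P_i-L_{i+1}\le P_i-P_{i+1}/\eta$. Since $\delta_i$ is the largest eigenvalue of $P_i^{-1}(P_i-L_{i+1})$, we get $\limsup_i\delta_i\le\delta$.

For (a), take $1-r^2=1/\gamma$. Then (15) and Lemma 3(a) give $1-1/\rho_\infty\le2\delta/(1-\delta\ell^2)$, which is (18).

For (b), (15) and Lemma 3(b) give $1-1/\rho_\infty\le\delta(1+\bar\gamma)$, which is (19). □

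*Remark 3.* These bounds do not depend on $n$, $m$, $\rho$, or the order of the actor. For every $\gamma\ge3$, part (a) improves both the condition and the ratio in (1). For $\gamma=1000$, (1) requires $\eta<1.001$. Part (a) allows $\eta<1.089$, and it gives $\rho_\infty\le1.23$ at $\eta=1.05$.

### C. Iterations that need not be monotone

**Theorem 3.** Let Assumptions 1 and 3 hold.

(a) If $n(4n+1)\ln\eta<1$, then for all values of $\gamma$ and $\rho$,

$$\limsup_{i\to\infty}\rho_i\le\eta\exp\left(\frac{4n^3\ln^2\eta}{1-n(4n+1)\ln\eta}\right).$$

(b) If $\gamma\ge1$, $\rho_0\le1+1/(4\ell^2)$, and $\epsilon\le1/(16\ell^2)$, then $\limsup_i\rho_i\le1+3\epsilon$.

*Proof.* (a) Define the nonnegative, coordinate-independent quantities

$$\Phi_i=\ln\frac{\det L_i}{\det P^*},\qquad t_i=\ln\frac{\det P_i}{\det L_{i+1}}.$$

Since $P_i\le\eta L_i$, we have $\Phi_{i+1}\le\Phi_i+n\ln\eta-t_i$. Also $t_i=-\sum_j\ln(1-\mu_j)\ge\operatorname{tr}X$, where $\mu_j$ are the eigenvalues of $X$.

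Fix $s$ with $n\ln\eta<s<1/(4n+1)$. If $t_i\le s$, then $h=h(1)$ satisfies $h^2\le4ns$ by Lemma 3(c). Inequality (14) with $r=1$ gives $P^*\ge I-X/(1-h^2)>0$. Therefore

$$\Phi_{i+1}\le\sum_j\ln\frac{1-\mu_j}{1-\mu_j/(1-h^2)}\le\sum_j\frac{h^2\mu_j}{1-h^2-\mu_j}\le g(s):=\frac{4ns^2}{1-(4n+1)s}.$$

In all cases, then, $\Phi_{i+1}\le\max\{g(s),\ \Phi_i-(s-n\ln\eta)\}$. So $\Phi_i\le g(s)$ for all large $i$. Since $L_i\ge P^*$, we have $\rho_i\le\eta\exp\Phi_i$. Let $s\downarrow n\ln\eta$.

(b) Suppose $e_i\le1/(4\ell^2)$, and take $1-r^2=1/\gamma$. From $V-\Lambda\le E\le e_iV$ we get $\delta_i\le e_i$. So $h=h(r)$ satisfies $h^2\le1/4$ by Lemma 3(a). By (14) with $\beta=1/2$,

$$\Lambda-V^*\le h^2E+\tfrac12(1-h^2)e_iV^*\le\tfrac58e_iV^*.$$

Hence $e_{i+1}\le\epsilon+\frac58\eta e_i\le\epsilon+\frac23e_i\le1/(4\ell^2)$. By induction this recursion holds for all $i$, and $\limsup e_i\le3\epsilon$. □

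## V. Worst-Case Study

Call an actor *stalled* if its value function and that of its exact improvement satisfy $V\le\eta\Lambda$. Repeating a stalled actor satisfies Assumption 2 and the actor condition in Assumption 1. This is the run of [1] when the available kernel set consists of that actor alone.

### A. Lipschitz systems

**Proposition 1.** Let $c>1$ satisfy $c(1-\gamma\epsilon)<\eta$. There is a scalar Lipschitz system, controllable to the origin in one step, and a run with linear actors satisfying Assumptions 1 and 2, such that $V^{(i)}\ge cV^*$ for all $i$.

*Proof.* For $M>0$, let

$$U=(1-q)x^2+u^2,\qquad F=\min\big\{\sqrt q\,|x|,\ M(\sqrt{qc}\,|x|-|u|)_+\big\}.$$

Zero control shows that $V^*\le x^2$. Hence $V^*(F)\le qx^2\le\gamma U$.

The actor $u=\sqrt{c-1+q}\,x$ reaches the origin in one step, because $c-1+q\ge qc$. Its value function is $V=cx^2$, so $cV^*\le V\le cV^*/(1-q)$.

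Minimizing over the two branches of $F$ shows that the improved policy satisfies $|v(x)|=\kappa\sqrt{qc}\,|x|$, where $\kappa=cM^2/(1+cM^2)$. Thus $\Lambda\ge(1-q+\kappa^2qc)x^2$. The hypothesis is equivalent to $c<\eta(1-q+qc)$, so the actor is stalled for large $M$. □

Thus neither the threshold nor the ratio in (1) can be improved for Lipschitz systems, even near the origin.

### B. Linear systems with a stalled actor

Let $\epsilon>0$, and consider the filled ellipse

$$\mathcal E=\{\zeta\in\mathbb C:\ 4(\operatorname{Im}\zeta)^2\le\epsilon(1-|\zeta|^2)\}.$$

For a function $G$ analytic in the unit disk, finitely many points with $|\lambda_j|^2<q$, and coefficients $c_j\in\mathbb C$, put

$$\Pi_s=\sum_{j,l}c_j\bar c_l\frac{1-G(\lambda_j)\overline{G(\lambda_l)}}{1-\lambda_j\bar\lambda_l/s},\qquad \Delta=\sum_{j,l}c_jc_l\frac{G(\lambda_j)-G(\lambda_l)}{\lambda_j-\lambda_l}.$$

At coinciding points the last quotient means $G'(\lambda_j)$.

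**Lemma 4.** Let $G$ be a real rational function of degree $n\ge1$ with no poles in the closed unit disk. Suppose that $G(0)=0$ and that $G$ maps the unit circle into $\mathcal E$. For each $\gamma>0$ there is a controllable single-input LQ problem of dimension $n$, with a stalled linear actor, that satisfies Assumptions 1–3 and

$$1-\frac1{\rho_\infty}\ge\frac{|\Delta|^2}{\Pi_1\Pi_q}\qquad\text{whenever }\Pi_1,\Pi_q>0. \tag{20}$$

*Proof.* Take a minimal realization $G(z)=zC(I-zA_0)^{-1}B_0$. The matrix $A_0$ is Schur stable. Apply a square-summable input $w$ supported on negative times, and let $x$ be the state at time $0$. Let $y_-$ and $y_+$ be the outputs at negative and nonnegative times.

On the unit circle, $\overline{G(z)}=G(1/z)$, so $\bar G\hat w$ contains only negative powers of $z$. By Parseval's identity and the definition of $\mathcal E$,

$$\|y_+\|^2\le\|(G-\bar G)\hat w\|^2\le\epsilon\big(\|w\|^2-\|y_-\|^2-\|y_+\|^2\big).$$

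Equivalently, $\|y_+\|^2\le\delta(\|w\|^2-\|y_-\|^2)$.

Let $V(x)$ be the infimum of $\|w\|^2-\|y_-\|^2$ over the inputs that reach $x$. It is a quadratic form, being the infimum of a nonnegative quadratic form over the fibers of a linear surjection. It satisfies

$$\sum_{k\ge0}(CA_0^kx)^2\le\delta V(x), \tag{21}$$

so it is positive definite by observability. Appending one more input value $w$ shows that

$$V(A_0x+B_0w)\le N(x,w):=V(x)+w^2-(Cx)^2.$$

By (21), $N$ is positive definite. Define the control problem by

$$F(x,w)=\sqrt q\,(A_0x+B_0w),\qquad U=N-V(F).$$

Then $V(F)\le qN$ and $U\ge(1-q)N$, so $V(F)\le\gamma U$. Completing the square and substituting $u=w+Kx$ puts $U$ in the form (2). This substitution preserves all value functions and controllability.

The actor $w=Cx$ satisfies $U+V(F)=V$. It is therefore stabilizing, with value function $V$. In particular $V^*(F)\le V(F)\le\gamma U$. Its exact improvement is $w=0$, and

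$$V(x)-\Lambda(x)=\sum_kq^k(CA_0^kx)^2\le\delta V(x).$$

So the actor is stalled, and Assumptions 1–3 hold.

To prove (20), extend all quadratic forms to complex vectors by adding their values on the real and imaginary parts. In the original realization, the input $w_{-k}=\sum_jc_j\lambda_j^{k-1}$, $k\ge1$, reaches

$$x=\sum_jc_j(I-\lambda_jA_0)^{-1}B_0.$$

Its outputs are $y_{-k}=\sum_jc_jG(\lambda_j)\lambda_j^{k-1}$. Hence $V(x)\le\Pi_1$.

Now start the system $F$ at $x$ and apply a square-summable input $w$. With $y_k=Cx_k$, the total cost is $V(x)+\|w\|^2-\|y\|^2$, and

$$\hat y(z)=C(I-\sqrt q\,zA_0)^{-1}x+G(\sqrt q\,z)\hat w(z).$$

Evaluate at $\zeta_j=\lambda_j/\sqrt q$, multiply by $c_j$, and sum. The result is

$$\sum_kf_ky_k=\Delta+\sum_kg_kw_k,$$

where $f_k=\sum_jc_j\zeta_j^k$ and $g_k=\sum_jc_jG(\lambda_j)\zeta_j^k$. Note that $\|f\|^2-\|g\|^2=\Pi_q$.

Take $w$ to be a multiple of $\bar g$ whose phase aligns the two terms on the right. Then $\|y\|\ge(|\Delta|+\|g\|\|w\|)/\|f\|$. Optimizing $\|w\|$ by (8) gives $V(x)-V^*(x)\ge|\Delta|^2/\Pi_q$. Since $V(x)-V^*(x)\le(1-1/\rho_\infty)\Pi_1$, (20) follows. □

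### C. The exact threshold

Let $\mathcal R(\gamma,\eta)$ be the supremum of $\rho_\infty$ over all problems and runs that satisfy Assumptions 1–3, with any dimensions and any $\rho$.

**Theorem 4.** Let $\gamma\to\infty$ and $\sqrt{\eta-1}\,\ln\gamma/\pi\to\tau\in(0,\infty)$.

(a) If $\tau<\pi/2$, then $\dfrac{\mathcal R(\gamma,\eta)-1}{\eta-1}\to\sec^2\tau$.

(b) If $\tau>\pi/2$, then $\mathcal R(\gamma,\eta)\to\infty$.

*Proof.* For the upper bound in (a), use Theorem 2(b) with $1-r^2=1/(\gamma\ln\gamma)$ and $J=\lceil\sqrt{\ln\gamma}\rceil$. Then $d(r)\sim\ln\gamma$, $\theta\to\tau$, and $1+\bar\gamma\to\sec^2\tau$. Bound (19) reads $\rho_\infty-1\le(1+\bar\gamma)\epsilon/(1-\bar\gamma\epsilon)$, as required.

For the lower bounds, define $b$ by $\sinh b=\sqrt\epsilon/2$, so that $2b\sim\sqrt\epsilon\sim\pi\tau/\ln\gamma$. Put

$$f(z)=\frac{2b}\pi\ln\frac{1+z}{1-z},\qquad G(z)=\frac{\sin f(z)}{\cosh b}.$$

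In the unit disk, $f=\alpha+\mathrm i\beta$ with $|\beta|<b$. Since $1+4/\epsilon=\coth^2b$,

$$(\operatorname{Re}G)^2+\Big(1+\frac4\epsilon\Big)(\operatorname{Im}G)^2=\sin^2\alpha\,\frac{\cosh^2\beta}{\cosh^2b}+\cos^2\alpha\,\frac{\sinh^2\beta}{\sinh^2b}\le1.$$

So $G$ maps the disk into the convex set $\mathcal E$. Its Fejér means are real polynomials that vanish at $0$, map the circle into $\mathcal E$, and converge to $G$ locally uniformly. Applying Lemma 4 to them shows that (20) holds for $G$, with $\mathcal R$ in place of $\rho_\infty$.

(a) Fix $\alpha\in(0,\tau)$, $\mu>0$, and an integer $p\ge1$. For $1\le j\le p$, define $\lambda_j\in(0,1)$ by $d(\lambda_j)=\pi\alpha/(2b)+j\mu$, and put $c_j=(1-\lambda_j^2)^{1/2}$. With $t_{jl}=(j-l)\mu$,

$$\frac{c_jc_l}{1-\lambda_j\lambda_l}=\frac1{\cosh(t_{jl}/2)},\qquad \frac{c_jc_l}{\lambda_j-\lambda_l}=\frac1{\sinh(t_{jl}/2)}\quad(j\ne l).$$

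Moreover $G(\lambda_j)=\sin(\alpha+2bj\mu/\pi)/\cosh b$ and $1-\lambda_j=\gamma^{-\alpha/\tau+o(1)}$. In particular $\gamma(1-\lambda_j)\to\infty$, so $\lambda_j^2<q$ for large $\gamma$. It follows that

$$\Pi_1,\ \Pi_q\to\cos^2\alpha\sum_{j,l}\frac1{\cosh(t_{jl}/2)},\qquad \frac{\pi\Delta}{2b}\to\cos\alpha\sum_{j,l}\frac{t_{jl}}{\sinh(t_{jl}/2)},$$

where the diagonal terms of the last sum equal $2$. As $p\to\infty$ and then $\mu\to0$, the ratio of the second sum to the first tends to

$$\int_{\mathbb R}\frac{t\,dt}{\sinh(t/2)}\Big/\int_{\mathbb R}\frac{dt}{\cosh(t/2)}=\frac{2\pi^2}{2\pi}=\pi.$$

Thus (20) gives $\liminf(\mathcal R-1)/\epsilon\ge\sec^2\alpha$. Let $\alpha\uparrow\tau$.

(b) For a single point $\lambda$, the right side of (20) is

$$D(\lambda)^2\Big(1-\frac{|\lambda|^2}{\gamma(1-|\lambda|^2)}\Big),\qquad D(\lambda)=\frac{|G'(\lambda)|(1-|\lambda|^2)}{1-|G(\lambda)|^2}. \tag{22}$$

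Fix $\nu\in(0,1)$, and choose $\lambda$ with $f(\lambda)=\pi/2+\mathrm i\nu b$. Then $s=(1+\lambda)/(1-\lambda)$ has argument $\pi\nu/2$ and modulus $\gamma^{\pi/(2\tau)+o(1)}$. Since $1-|\lambda|^2=4\operatorname{Re}s/|1+s|^2$ and $\tau>\pi/2$, we get $\gamma(1-|\lambda|^2)\to\infty$.

Also $|f'(\lambda)|(1-|\lambda|^2)=\frac{4b}\pi\cos\frac{\pi\nu}2$, so

$$D(\lambda)=\frac{4b}\pi\cos\frac{\pi\nu}2\cdot\frac{\cosh b\,\sinh\nu b}{\sinh^2b-\sinh^2\nu b}\ \to\ \frac{4\nu\cos(\pi\nu/2)}{\pi(1-\nu^2)}.$$

The last expression tends to $1$ as $\nu\uparrow1$. Hence $1-1/\mathcal R\to1$. □

### D. Dependence on the dimension

The order $1/n^2$ in Theorem 3(a) is also optimal.

**Proposition 2.** If $\eta-1\ge2048/n^2$, then $\rho_\infty$ is unbounded over the LQ problems of dimension $n$ that satisfy Assumptions 1–3 for some $\gamma$ and $\rho$.

*Proof.* For $1\le j\le n$, define $p_j\in(1/2,1)$ by $\sqrt{p_j}/(1-p_j)=2^j$. Let

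$$G=\sum_jm_j\varphi_j,\qquad \varphi_j(z)=\frac{(1-p_j)z}{1-p_jz},\qquad m_j=\frac{2(n+1-j)}{n(n+1)}.$$

The weights sum to $1$, and $G$ has degree $n$. For $|z|=1$, put $t_j=2^j|1-z|$ and $s_j=t_j^2/(1+t_j^2)$. From $|1-p_jz|^2=(1-p_j)^2(1+t_j^2)$ we get

$$1-|\varphi_j|^2=s_j,\qquad |\operatorname{Im}\varphi_j|\le\sqrt{2s_j(1-s_j)}.$$

By convexity, $1-|G|^2\ge\Sigma:=\sum_jm_js_j$. Since $s_j$ is nondecreasing in $j$,

$$\Sigma\ge s_j\sum_{l\ge j}m_l\ge\frac{n^2m_j^2s_j}4.$$

So $m_j\sqrt{s_j}\le\kappa:=2\sqrt\Sigma/n$ for all $j$.

We now bound $\sum_jm_j\sqrt{s_j(1-s_j)}$. The indices with $t_j\ge1$ contribute at most $\kappa\sum_{t_j\ge1}1/t_j\le2\kappa$. If other indices exist, let $J$ be the largest of them. For $j\le J$,

$$m_j\le(1+J-j)m_J,\qquad \sqrt{s_j}\le2^{j-J}\sqrt{2s_J},$$

so these indices contribute at most $4\sqrt2\,\kappa$. Hence $|\operatorname{Im}G|\le8\sqrt2\,\kappa$, and

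$$4(\operatorname{Im}G)^2\le\frac{2048}{n^2}(1-|G|^2).$$

Lemma 4 therefore applies. Since $G(1)=1$ and $G'(1)>0$, we have $D(\lambda)\to1$ as $\lambda\uparrow1$. In (22), let $\gamma\to\infty$ and then $\lambda\uparrow1$. □

## VI. Conclusion and Discussion

The actor error threshold $1/\gamma$ of [1] is exact for Lipschitz systems. For monotone policy iteration near a smooth equilibrium, the threshold for a bounded cost ratio is asymptotically $\pi^4/(4\ln^2\gamma)$. At any fixed fraction of this threshold, the worst-case error amplification tends to a constant $\sec^2\tau$, in place of a factor of at least $1+\gamma$ in (1). Without monotonicity, the horizon-independent tolerance near a smooth equilibrium has the exact order $1/n^2$.

For nonlinear systems, the improvement away from the equilibrium requires a bound on the incremental gain in Theorem 1. All results assume exact policy evaluation and state feedback actors. We have not determined whether a dimension-free logarithmic tolerance holds for nonmonotone runs from an arbitrary initial policy. Theorem 3(b) proves it for initial policies with $\rho_0\le1+1/(4\ell^2)$.
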